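\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,lmodern}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bar{\varepsilon}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bob}{\boldsymbol{b}}
\newcommand{\thr}{\operatorname{TH}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\head}[1]{\par\medskip\noindent{\bfseries\itshape #1}}

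\begin{document}

\begin{center}
{\Large\scshape Single-index estimation up to the boundary:\\
lower bounds, random polytopes\\[1mm] and the limits of adaptation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf Abstract.}
A single-index function with unknown link and unknown index vector is observed
in Gaussian white noise on a known convex body in $\RR^d$, $d\ge2$. For data on
a square, Lepski and Serdyukova obtained univariate rates on a smaller
concentric square. We ask how far their results extend when the loss is
measured on the whole body, for links in a Nikol'skii class
$\mathbb N_p(\beta,L)$ with $\beta>1/p$. On every convex body the $L_r$ rate is
polynomially slower once $r$ is large enough. For polytopes and for bodies with
$C^2$ boundary we find the critical value of $r$ and, above it, the exact
minimax rate. In that range an optimally rate adaptive estimator exists on $C^2$
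bodies and does not exist on polytopes, the square included. In the supremum
norm we find the minimax rate for every convex body. It is determined by the
number of uniform random points whose convex hull approximates the body in the
Hausdorff distance. The same quantity gives a necessary and sufficient condition
for optimal adaptation in this norm. The upper bounds rest on a local oracle
inequality that holds at every point of the body.

\bigskip

\head{Model and set-up.}
Let $\cD\subset\RR^d$, $d\ge 2$, be a convex body, that is, a compact convex set
with interior points. The data are
\begin{equation}\label{model}
Y_\eps(\dd t)=F(t)\,\dd t+\eps W(\dd t),\qquad F(t)=f(t^\top\theta^*),
\qquad t\in\cD,
\end{equation}
where $W$ is Gaussian white noise and $\eps\in(0,1)$. Both the bounded Borel
function $f:\RR\to\RR$ and the vector $\theta^*\in\Sd$ are unknown. For
functions on $\cD$ the symbol $\|\cdot\|_r$, $1\le r\le\infty$, denotes the
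$L_r$ norm \emph{over all of $\cD$}. For an estimator $\tF$ and a class $\FF$ put
\[
\cR_r(\tF,F)=\EE_F\|\tF-F\|_r,\qquad
\cR_r(\tF,\FF)=\sup_{F\in\FF}\cR_r(\tF,F),\qquad
\phi_r(\FF)=\inf_{\tF}\cR_r(\tF,\FF).
\]
An estimator is \emph{optimally rate adaptive} over a collection of classes if
$\cR_r(\tF,\FF)=O(\phi_r(\FF))$ as $\eps\to0$ for each of them. We abbreviate
$\be=\eps\sqrt{\ln(1/\eps)}$.

\head{Objectives.}
Lepski and Serdyukova \cite{LS,LS13} studied \eqref{model} with
$\cD=[-1,1]^2$ and with the loss restricted to $[-1/2,1/2]^2$. They proved a
local oracle inequality and deduced that the univariate $L_r$ rates are
attainable up to logarithmic factors. Their estimator is optimally rate adaptive
at a point over H\"older classes, and in $L_r$ over Nikol'skii classes when
$(2\beta+1)p<r<\infty$.

A margin between the domains of estimation and observation is usually a matter
of convenience, which boundary kernels remove. Our first aim is to show that here
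it cannot be removed. On the full square the univariate rates persist if and only
if
\[
r\le \frac{2(2\beta+1)}{\beta+1/p}.
\]
This condition excludes the entire zone in which the estimator of \cite{LS} is
known to be optimal. For larger $r$ the rate is polynomially slower, and
\emph{no optimally rate adaptive estimator exists}. On a disc the rate also
deteriorates for large $r$, but optimal adaptation is then possible
(Corollary~\ref{cor}).

Our second aim is to identify the geometry behind this difference. Let $n(h)$ be
the number of uniform random points in $\cD$ needed for their convex hull to be
within Hausdorff distance $h$ of $\cD$. For every convex body, the minimax risk
in the supremum norm is of order
\[
\inf_h\big\{h^{\beta-1/p}+\eps\sqrt{n(h)}\big\}
\]
(Theorem~\ref{th:sup}). Optimal adaptation in this norm is possible exactly when
$n(h)$ is of order $\ln(1/h)/v(h)$, where $v(h)$ is the least volume of a cap of
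depth $h$ (Theorem~\ref{th:crit}).

Finally, to show that the lower bounds are attained, we construct a selection
rule that works up to the boundary of any convex body, in any dimension. Two
questions are not settled. At and below the critical value of $r$ our bounds are
sharp only up to logarithmic factors. We also do not address the logarithmic gap
on the inner square left open in \cite{LS}.

\head{Remarks.}
The closest earlier results are \cite{LS,LS13} and their regression counterpart
\cite{LS14}. Pointwise adaptation to an index in any dimension, away from the
boundary, is due to Goldenshluger and Lepski \cite{GL08}. The $L_2$ loss is treated
in \cite{GaLe}, and \cite{S26} gives recent pointwise lower bounds with several
indices. In all these works the exponent of the rate is that of the link
function.

If $\theta^*$ is known, \eqref{model} becomes a univariate problem with a design
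density that may vanish at the ends of its support. It is known that such zeros
slow down estimation; see Ga\"iffas \cite{G05,G07} and Antoniadis, Pensky and
Sapatinas \cite{APS}. This mechanism accounts for our exponents. It does not give
the upper bounds for unknown $\theta^*$, the exact logarithmic factors or the
criterion for adaptation, which depend on how caps in different directions
overlap.

Ridge functions hidden in small caps serve as hard instances in noiseless
recovery \cite{MUV,DM}. Polytopes and smooth bodies are also known to behave
differently in convex regression \cite{HW} and in approximation by shallow
networks \cite{YS}. The order of $n(h)$ for polytopes and smooth bodies is
classical; see \cite{B89,DW,Br}. We have not seen it related to single-index
estimation before.

Section~\ref{sec:oracle} contains the procedure and its oracle inequality, and
Section~\ref{sec:adapt} the minimax results. They are proved in
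Section~\ref{sec:proofs}, with the lemmas deferred to the Appendix.

\section{Oracle approach}\label{sec:oracle}

Fix $\bob>0$, an upper bound for the smoothness. Let $m_a$ denote the largest
integer strictly below $a$, and put $m=m_{\bob}$. The signs $\lesssim$,
$\gtrsim$, $\asymp$ hide positive factors that depend only on $\cD$, $\bob$ and,
where these occur, on $\beta,p,L,r,\gamma,\kappa$. We write $|A|$ for the
Lebesgue measure of a set $A$.

\head{Caps and slabs.}
For $\theta\in\Sd$ let $\rho_\theta(t)=\max_{y\in\cD}\theta^\top(y-t)$ be the
depth of $t$, and let $w(\theta)=\max_{\cD}\rho_\theta$ be the width of $\cD$.
Put
\[
h_0=\min\{1/2,\ \min_\theta w(\theta)/4\},\qquad
\cH=\{2^{-k}h_0:\ k=0,1,\dots\}.
\]
The cap of depth $h$ and the slab through $x\in\cD$ are
\[
\cC(\theta,h)=\{t\in\cD:\rho_\theta(t)\le h\},\qquad
S(\theta,x,h)=\{t\in\cD:|\theta^\top(t-x)|\le h\}.
\]
Their volumes are denoted by $v(\theta,h)$ and $V(\theta,x,h)$. Let $N(h,V)$ be
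the largest number of pairwise disjoint caps of depth $h$ and volume at most $V$,
and set
\begin{equation}\label{Lambda}
v(h)=\min_{\theta}v(\theta,h),\qquad
\Lambda(h)=\sup_{V>0}\frac{\ln(1+N(h,V))}{V}\ \ge\ \frac{\ln 2}{v(h)} .
\end{equation}

\head{Oracle estimator.}
We measure the local regularity of the link by
\[
\Delta_f(h,z)=\inf_{\deg P\le m}\ \sup_{|u-z|<2h}|f(u)-P(u)| .
\]
As in \cite{LS}, we combine it with its maximal function:
\[
\Delta^*_f(h,z)=\max\Big\{\Delta_f(h,z),\
\sup_{a>0}\frac1{2a}\int_{z-a}^{z+a}\Delta_f(h,u)\,\dd u\Big\}.
\]
A \emph{window} is a convex body $Q\subset\cD$. Let $(P_{Q,i})_i$ be a basis of
the polynomials on $\RR^d$ of degree at most $m$, orthonormal for the uniform
distribution on $Q$. For $x\in Q$ put
\[
K_Q(x,u)=\frac{1_Q(u)}{|Q|}\sum_iP_{Q,i}(x)P_{Q,i}(u),\qquad
\hF_Q(x)=2^d\int K_Q(x,2t-x)\,Y_\eps(\dd t).
\]
Thus $\int K_Q(x,u)P(u)\,\dd u=P(x)$ whenever $\deg P\le m$, and $\hF_Q(x)$ is
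the local polynomial estimator on $(x+Q)/2$. An oracle would take
$Q=S(\theta^*,x,h)$ and, in the manner of \cite{LMS}, choose $h$ to balance the
approximation error against $\eps/\sqrt{V(\theta^*,x,h)}$.

\head{Selection rule.}
For two windows containing $x$ define
\[
\hF_{Q,Q'}(x)=2^d\int\Big[\int K_Q(x,u)K_{Q'}(x,2t-u)\,\dd u\Big]Y_\eps(\dd t),
\qquad
T_{Q,Q'}=\hF_Q+\hF_{Q'}-\hF_{Q,Q'} .
\]
Both expressions are symmetric in $Q,Q'$. The kernel in brackets is supported in
$(Q+Q')/2$, which lies in $\cD$ by convexity. This is why no margin is needed.

Let $\cQ$ be a finite or countable family of windows covering $\cD$, repetitions
allowed, with weights $\lambda_Q\ge1$ such that
\begin{equation}\label{kraft}
\sum_{Q\in\cQ}e^{-\lambda_Q}\le1,\qquad
\sum_{Q\in\cQ}|Q|^{-1/2}e^{-\lambda_Q}<\infty .
\end{equation}
Put $\thr(Q)=\varkappa\eps\sqrt{\lambda_Q/|Q|}$, with the constant
$\varkappa=\varkappa(d,\bob)$ from \eqref{tail} below, and
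\begin{equation}\label{rule}
\hF^{\cQ}(x)=\inf_{Q\ni x}\ \sup_{Q'\ni x}
\big\{T_{Q,Q'}(x)+2\thr(Q)-2\thr(Q')\big\},
\end{equation}
where $Q,Q'$ range over $\cQ$. Comparing two kernels through their convolution is
an idea of Goldenshluger and Lepski \cite{GL08,GL09}. Combining pairwise
estimates by a min--max is in the spirit of Juditsky and Nemirovski \cite{JN}.

\begin{proposition}\label{pr:rule}
Assume \eqref{kraft}. There is a random function $\zeta\ge0$ with
\[
\EE\|\zeta\|_r\lesssim\eps\sum_{Q\in\cQ}|Q|^{1/r-1/2}e^{-\lambda_Q},
\qquad 1\le r\le\infty,
\]
such that almost surely, whenever $Q\in\cQ$ and $x\in Q\subset S(\theta^*,x,3h)$,
\[
|\hF^{\cQ}(x)-F(x)|\lesssim
\Delta_f^*(h,x^\top\theta^*)+\eps\sqrt{\lambda_Q/|Q|}+\zeta(x).
\]
\end{proposition}

A uniform grid of directions would lead to weights of order $\ln(1/h)$, which are
too large near a sharp point of $\cD$. The next result supplies the right
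weights. It is related to the economic cap covering of B\'ar\'any and Larman
\cite{BL}, but it fixes the depth instead of the volume and deals with all slabs.

\begin{proposition}\label{pr:cover}
For each $h\in(0,h_0]$ there is a finite family $\cQ_h$ of windows, with weights
$\lambda_Q\geq 1$ obeying \eqref{kraft}, that has the following properties.
\begin{itemize}
\item[(i)] Every $Q\in\cQ_h$ satisfies $|Q|\gtrsim v(h)$ and
$\lambda_Q\lesssim|Q|\Lambda(h)$.
\item[(ii)] For any $\theta\in\Sd$ and $x\in\cD$ there is $Q\in\cQ_h$ with
\[
S(\theta,x,h)\subset Q\subset S(\theta,x,3h),\qquad
\lambda_Q\lesssim\ln\big(2+h^{-d}V(\theta,x,h)\big).
\]
\end{itemize}
\end{proposition}

Given $\eta\in(0,h_0]$, take the union of the families $\cQ_h$, $h\in\cH$, and
add $1+d|\ln(h/\eta)|$ to each weight in $\cQ_h$. Denote the resulting estimator
\eqref{rule} by $\hF^{(\eta)}$, and put $\hF=\hF^{(h_0)}$.

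\begin{theorem}[Local oracle inequality]\label{th:oracle}
For any bounded Borel $f$, any $\theta^*\in\Sd$ and any $\eta\in(0,h_0]$, almost
surely
\[
|\hF^{(\eta)}(x)-F(x)|\lesssim\cE_\eta(x)+\zeta(x)\qquad\text{for all }x\in\cD,
\]
where $\EE\|\zeta\|_r\lesssim\eps\eta^{d/r-d/2}$ for $2\le r\le\infty$ and
\[
\cE_\eta(x)=\inf_{h\in\cH}\Bigg\{\Delta^*_f(h,x^\top\theta^*)+
\eps\sqrt{\frac{\ln\big(2+h^{-d}V(\theta^*,x,h)\big)+|\ln(h/\eta)|}
{V(\theta^*,x,h)}}\Bigg\}.
\]
\end{theorem}

For $\hF$ the numerator under the root is $O(\ln(1/h))$ and the remainder is
$O(\eps)$. At a fixed distance from the boundary $V(\theta^*,x,h)\asymp h$, so the
bound takes the form obtained in \cite{LS}, with polynomial approximation in
place of kernel bias. Note that $\hF$ depends only on the data, $\eps$, $\cD$ and
$\bob$. In particular it does not depend on $r$.

\section{Adaptive estimation}\label{sec:adapt}

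\begin{definition}
Let $\beta,L>0$ and $1\le p\le\infty$. The Nikol'skii class
$\mathbb N_p(\beta,L)$ consists of all $g\in C^{m_\beta}(\RR)$ such that, with
norms taken on $\RR$,
\[
\max_{0\le j\le m_\beta}\|g^{(j)}\|_p\le L,\qquad
\|g^{(m_\beta)}(\cdot+u)-g^{(m_\beta)}\|_p\le L|u|^{\beta-m_\beta},\quad u\in\RR.
\]
We write $\FF=\FF(\beta,p,L)$ for the set of functions $t\mapsto f(t^\top\theta)$
with $f\in\mathbb N_p(\beta,L)$ and $\theta\in\Sd$.
\end{definition}

The case $p=\infty$ gives the H\"older classes. From now on every class is assumed
to satisfy
\[
1/p<\beta\le\bob,\qquad\text{and we put}\quad s=\beta-1/p .
\]
Statements about rates hold for all sufficiently small $\eps$, and conditions on
$v(h)$ and $n(h)$ refer to all sufficiently small $h$.

\head{Adaptive estimation under the $L_r$ losses.}
For $\gamma\ge1$ define
\[
r_\gamma=\frac{(2\beta+1)\gamma}{(\gamma-1)\beta+1/p},\qquad
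a_\gamma=\frac{2(s+\gamma/r)}{2s+\gamma}.
\]
The elbow $(2\beta+1)p$ and the exponent beyond it in \cite[Theorem 3]{LS} are
$r_1$ and $a_1$. The number $r_\gamma$ exceeds $2$ and decreases in $\gamma$. For
$r>2$ the exponent $a_\gamma$ is strictly decreasing in $\gamma$ and strictly
increasing in $s$. Moreover, $a_\gamma<2\beta/(2\beta+1)$ exactly when
$r>r_\gamma$.

\begin{theorem}[Lower bounds]\label{th:lower}
Suppose that $v(h)\lesssim h^\gamma$ for some $\gamma>1$. This holds for every
convex body with $\gamma=(d+1)/2$. Let $r_\gamma<r\le\infty$.
\begin{itemize}
\item[(i)] $\phi_r(\FF)\gtrsim\eps^{a_\gamma}$.
\item[(ii)] If $\cR_r(\tF,0)\le\eps^{a_\gamma+\kappa}$ for some $\kappa>0$, then
$\cR_r(\tF,\FF)\gtrsim\be^{\,a_\gamma}$.
\item[(iii)] If $\cD$ has $C^2$ boundary and $\gamma=(d+1)/2$, then
$\phi_r(\FF)\gtrsim\be^{\,a_\gamma}$.
\end{itemize}
\end{theorem}

\begin{theorem}[Upper bounds]\label{th:upper}
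\leavevmode
\begin{itemize}
\item[(i)] If $v(h)\gtrsim h^\gamma$ for some $\gamma>1$, then
\[
\cR_r(\hF,\FF)\lesssim
\begin{cases}
\be^{\,2\beta/(2\beta+1)}, & 1\le r<r_\gamma;\\
\be^{\,2\beta/(2\beta+1)}\,[\ln(1/\eps)]^{1/r}, & r=r_\gamma;\\
\be^{\,a_\gamma}, & r_\gamma<r\le\infty .
\end{cases}
\]
\item[(ii)] For every convex body and $r_d<r\le\infty$, the choice
$\eta=\eps^{2/(2s+d)}$ gives $\cR_r(\hF^{(\eta)},\FF)\lesssim\eps^{a_d}$.
\end{itemize}
\end{theorem}

A polytope has $v(h)\asymp h^d$. Indeed, $v(h)\gtrsim h^d$ always holds, and the
small caps in a direction that exposes a single vertex are homothetic. A body
with $C^2$ boundary has $v(h)\asymp h^{(d+1)/2}$, because each boundary point
belongs to a ball of fixed radius contained in $\cD$. In both cases $r_\gamma$ is
therefore the exact limit of validity of the univariate exponent, and the two
theorems yield the following.

\begin{corollary}\label{cor}
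\leavevmode
\begin{itemize}
\item[(i)] Let $\cD$ be a polytope and $r_d<r\le\infty$. Then
$\phi_r(\FF)\asymp\eps^{a_d}$. No estimator is optimally rate adaptive over two
classes that both satisfy $r>r_d$ and have different values of $s$. An estimator
that is rate optimal on the class with the larger $s$, even up to a power of
$\ln(1/\eps)$, has risk $\gtrsim\be^{\,a_d}$ on the other class. This order is
attained by $\hF$.
\item[(ii)] Let $\cD$ have $C^2$ boundary, $\gamma=(d+1)/2$ and
$r_\gamma<r\le\infty$. Then $\phi_r(\FF)\asymp\be^{\,a_\gamma}$, and $\hF$ is
optimally rate adaptive over all classes with $r>r_\gamma$.
\end{itemize}
\end{corollary}

For H\"older links in the plane this reads as follows.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\hline
$\cD$ & range of $r$ & minimax rate & rate of $\hF$\\
\hline
square & $r>4+2/\beta$ & $\eps^{(\beta+2/r)/(\beta+1)}$
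       & $\be^{\,(\beta+2/r)/(\beta+1)}$\\
disc   & $r>6+3/\beta$ & $\be^{\,(4\beta+6/r)/(4\beta+3)}$ & the same\\
\hline
\end{tabular}
\end{center}
On the square the hardest signals sit in one of four corners. The problem then
resembles estimation at a point with a known index, where adaptation costs a
logarithm \cite{Lep90,BrL}. On the disc they can sit in polynomially many disjoint
caps. The unknown index then already costs the logarithm, as it does at an
interior point in \cite{LS}.

On a cube with $p=r=\infty$ the minimax rate is $\eps^{2\beta/(2\beta+d)}$. The
classical rate for arbitrary $d$-variate H\"older functions is
$\be^{\,2\beta/(2\beta+d)}$, cf.\ \cite{Stone}. So the single-index assumption
gains only a logarithmic factor there, and adaptation to $\beta$ takes that gain
away.

\head{Adaptive estimation in the supremum norm.}
For $r=\infty$ no regularity of $\cD$ or of $v$ is required.

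\begin{definition}
Let $X_1,X_2,\dots$ be independent and uniform on $\cD$. We denote by $n(h)$ the
least $n$ such that, with probability at least $1/2$, the Hausdorff distance
between $\cD$ and the convex hull of $X_1,\dots,X_n$ is at most $h$.
\end{definition}

Put
\[
\psi_\eps(s)=\inf_{0<h\le h_0}\big\{h^s+\eps\sqrt{n(h)}\big\},\qquad
\bar\psi_\eps(s)=\inf_{0<h\le h_0}\big\{h^s+\be/\sqrt{v(h)}\big\}.
\]

\begin{theorem}\label{th:sup}
For every convex body $\cD$ the following hold.
\begin{itemize}
\item[(i)] $\phi_\infty(\FF)\asymp\psi_\eps(s)$.
\item[(ii)] $\cR_\infty(\hF,\FF)\lesssim\bar\psi_\eps(s)$. Conversely, if
$\cR_\infty(\tF,0)\le\eps^\kappa\bar\psi_\eps(s)$ for some $\kappa>0$, then
$\cR_\infty(\tF,\FF)\gtrsim\bar\psi_\eps(s)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:crit}
For every convex body $\cD$ and $r=\infty$ the following are equivalent.
\begin{itemize}
\item[(a)] $n(h)\asymp\ln(1/h)/v(h)$.
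\item[(b)] $\hF$ is optimally rate adaptive over all classes with
$1/p<\beta\le\bob$.
\item[(c)] Some estimator is optimally rate adaptive over some pair of such
classes with different values of $s$.
\end{itemize}
\end{theorem}

Corners are not the only obstruction. For example, the planar body
$\{|t_1|^\alpha+|t_2|^\alpha\le1\}$, $1\le\alpha<\infty$, satisfies (a) if and
only if $\alpha\ge2$; see Section~\ref{sec:example}. Thus optimal adaptation can
fail on a strictly convex body with $C^1$ boundary.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary results}

\begin{lemma}\label{geom}
\leavevmode
\begin{itemize}
\item[(a)] $v(\theta,kh)\le k^dv(\theta,h)$ for real $k\ge1$. A cap of depth
$h\le\diam\cD$ contains a ball of radius $\gtrsim h$. In particular $v$ is
continuous, and $v(h)\gtrsim h^d$ for $h\le\diam\cD$.
\item[(b)] $v(h)\lesssim(h/H)^{(d+1)/2}v(H)$ for $0<h\le H\le\diam\cD$.
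\item[(c)] Let $x\in\cD$, $\rho=\rho_\theta(x)\le w(\theta)/2$ and $h\le h_0$. Let
$\sigma$ be the $(d-1)$-dimensional volume of the section of $\cD$ through $x$
orthogonal to $\theta$, and let $V=V(\theta,x,h)$. Then
\[
v(\theta,h)\lesssim V,\qquad h\sigma\lesssim V,\qquad
v(\theta,\rho)\lesssim\rho\sigma,\qquad v(\theta,\rho+h)\lesssim(1+\rho/h)V .
\]
\item[(d)] If $\cC(\theta,h)$ meets $\cC(\nu,h)$, then
$|\cC(\theta,4h)\cap\cC(\nu,4h)|\ge v(h)$.
\item[(e)] Let $U$ be uniform on a convex body $A$ and let $\ell$ be a nonconstant
affine function. The density of $\ell(U)$ is at most $d/|\ell(A)|$. For every
convex body $B\subset A$,
\[
\sup_A|\ell|\le(1+2d|A|/|B|)\sup_B|\ell| .
\]
\item[(f)] $N(h,V)\lesssim(1+h^{-d}V)^d$ for $h\le h_0$.
\end{itemize}
\end{lemma}

Slabs do not change when $\theta$ is replaced by $-\theta$. So the condition on
$\rho$ in (c) can always be arranged, and $V(\theta,x,h)\gtrsim v(h)$ for all
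$\theta$, $x$ and $h\le h_0$.

\begin{lemma}\label{approx}
If $f\in\mathbb N_p(\beta,L)$, then $\sup_z\Delta^*_f(h,z)\lesssim h^s$. If
moreover $p<\infty$, then
$|\{z:\Delta^*_f(h,z)>\tau\}|\lesssim(h^\beta/\tau)^p$ for all $\tau>0$.
\end{lemma}

\begin{lemma}\label{test}
There is $c_0=c_0(\beta,p,L)>0$ with the following property. Let $N\ge1$ disjoint
caps of depth $h\le h_0$ have volumes in $[V',V]$, let $z>0$, and put
\[
\omega=(2^{-d}V')^{1/r}\min\big\{c_0h^s,\ \eps\sqrt{z/V}\big\}.
\]
Then every estimator satisfies
\begin{equation}\label{constrained}
\cR_r(\tF,\FF)\ge\frac\omega2\bigg(1-\Big[\Big(1+\frac{e^z-1}{N}\Big)
\frac{2\cR_r(\tF,0)}{\omega}\Big]^{1/2}\bigg).
\end{equation}
In particular, $\phi_r(\FF)\ge\omega/16$ when $z=\ln(1+N)$.
\end{lemma}

\begin{lemma}\label{hull}
For $h\le h_0$ we have $n(3h)\lesssim\Lambda(h)\lesssim n(h)$.
\end{lemma}

\subsection{Proof of Proposition \ref{pr:rule}}

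By John's theorem, an affine map places any window between the centred balls of
radii $1$ and $d$. Since all norms on the polynomials of degree at most $m$ are
equivalent, $\sup_Q|P_{Q,i}|\lesssim1$. Hence
\begin{equation}\label{kbound}
|K_Q(x,u)|\lesssim|Q|^{-1}1_Q(u),\qquad x\in Q .
\end{equation}

$1^0$. \emph{Bias.} Let $x\in Q\subset S(\theta^*,x,3h)$, and let $Q'$ be any
window containing $x$. Put
\[
B(y)=\int K_Q(x,u)F\big(y+(u-x)/2\big)\dd u-F(y).
\]
This expression vanishes if $f$ is a polynomial of degree at most $m$. Also
$|(u-x)^\top\theta^*|/2<2h$ on $Q$. So \eqref{kbound} gives
$|B(y)|\lesssim\Delta_f(h,y^\top\theta^*)$.

The mean of $\hF_{Q,Q'}(x)$ is
$\iint K_Q(x,u)K_{Q'}(x,u')F((u+u')/2)\,\dd u\,\dd u'$. Writing
$(u+u')/2=(x+u')/2+(u-x)/2$, we obtain
\[
\EE T_{Q,Q'}(x)-F(x)=B(x)-\int K_{Q'}(x,u')B\big((x+u')/2\big)\dd u' .
\]
If $U'$ is uniform on $Q'$, then $(x+U')^\top\theta^*/2$ ranges over an interval
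$J$ containing $x^\top\theta^*$. By Lemma~\ref{geom}(e) its density is at most
$d/|J|$. Together with \eqref{kbound} this gives
\begin{equation}\label{bias}
|\EE T_{Q,Q'}(x)-F(x)|\le b,\qquad b:=C(d,\bob)\,\Delta^*_f(h,x^\top\theta^*).
\end{equation}

$2^0$. \emph{Noise.} Put
\[
Z_Q=\sup_{Q}|\hF_Q-\EE\hF_Q|,\qquad
Z_{Q,Q'}=\sup_{Q\cap Q'}|\hF_{Q,Q'}-\EE\hF_{Q,Q'}|,
\]
with $\sup\emptyset=0$. The law of the Gaussian process
$\eps^{-1}|Q|^{1/2}(\hF_Q-\EE\hF_Q)$ is affine invariant. In John's position its
variance is $O(1)$. Its increment between $x$ and $x'$ has variance $O(|x-x'|)$,
because the polynomials have bounded coefficients and
$|Q\,\triangle\,(Q+y)|\lesssim|y|$. By Dudley's entropy bound it has a continuous
version, whose supremum has expectation $O(1)$.

Next, the centred $\hF_{Q,Q'}(x)$ equals
$\eps\sum_{i,j}P_{Q,i}(x)P_{Q',j}(x)\int g_{ij}\,\dd W$ with $|g_{ij}|\lesssim g$.
Here $g$ is the density of $(U+U')/2$ for independent $U,U'$ uniform on $Q,Q'$.
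With $M=\max\{|Q|,|Q'|\}$ we have $\int g^2\le\sup g\le2^d/M$.

Gaussian concentration now provides $\varkappa=\varkappa(d,\bob)$ such that, for
$z\ge1$,
\begin{equation}\label{tail}
\PP\big\{Z_Q>\varkappa\eps\sqrt{z/|Q|}\big\}\le e^{-z},\qquad
\PP\big\{Z_{Q,Q'}>\varkappa\eps\sqrt{z/M}\big\}\le e^{-z}.
\end{equation}
Define
\[
\zeta=\sum_Q1_Q\,\big[Z_Q-\thr(Q)\big]_+
+\sum_{Q,Q'}1_{Q\cap Q'}\,\big[Z_{Q,Q'}-\thr(Q)-\thr(Q')\big]_+ .
\]
Note that $\thr(Q)+\thr(Q')\ge\varkappa\eps\sqrt{(\lambda_Q+\lambda_{Q'})/M}$.
Integrating \eqref{tail}, we see that the two positive parts have expectations at
most $\varkappa\eps|Q|^{-1/2}e^{-\lambda_Q}$ and
$\varkappa\eps|Q|^{-1/2}e^{-\lambda_Q-\lambda_{Q'}}$. The triangle inequality in
$L_r$ and \eqref{kraft} give the bound on $\EE\|\zeta\|_r$.

$3^0$. Let $Q^*$ be a window as in the statement. By \eqref{bias} and the
definition of $\zeta$, every $Q\in\cQ$ containing $x$ satisfies
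\[
|T_{Q^*,Q}(x)-F(x)|\le b+2\thr(Q^*)+2\thr(Q)+2\zeta(x).
\]
We bound \eqref{rule} from above by taking $Q=Q^*$. We bound it from below by
taking $Q'=Q^*$ and using symmetry. The result is
$|\hF^{\cQ}(x)-F(x)|\le b+4\thr(Q^*)+2\zeta(x)$. \qed

\subsection{Proof of Proposition \ref{pr:cover}}

$1^0$. \emph{Construction.} Select caps of depth $h$ one at a time. At each step
consider the caps disjoint from those already selected, and take one whose volume
is at most twice the infimum of their volumes. The process stops because
$v(h)>0$. Every cap $\cC$ of depth $h$ meets a selected cap, and the first one it
meets has volume at most $2|\cC|$. Label the selected caps
$\cC_i=\cC(\nu_i,h)$, $i\ge1$, in order of increasing volume. Then
\begin{equation}\label{rank}
i\le N(h,|\cC_i|).
\end{equation}

Equip the $(d+1)$-dimensional space of affine functions with the norm
$\|\ell\|_{(i)}=\sup_{\cC(\nu_i,4h)}|\ell|$. For $j\ge1$, the ball of radius $2^j$
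has a $2^{-j}$-net with at most $(1+2\cdot4^j)^{d+1}\le e^{3(d+1)j}$ elements. To
each element $\ell'$ of this net attach
\[
Q=\{t\in\cD:|\ell'(t)|\le2\},\qquad \lambda_Q=2\ln(1+i)+(3d+4)j .
\]
Then $\sum e^{-\lambda_Q}\le\sum_{i\ge1}(1+i)^{-2}\sum_{j\ge1}e^{-j}<1$.

$2^0$. \emph{Comparison of a slab with a selected cap.} Fix $\theta$ and $x$, with
the sign of $\theta$ chosen so that $\rho=\rho_\theta(x)\le w(\theta)/2$. Put
\[
V=V(\theta,x,h),\qquad T=2+V/v(h).
\]
By Lemma~\ref{geom}(b),(c) and $d\ge2$,
\[
(1+\rho/h)^{3/2}v(h)\lesssim v(\rho+h)\lesssim(1+\rho/h)V,
\qquad\text{so}\qquad 1+\rho/h\lesssim T^2 .
\]
The cap $A=\cC(\theta,\rho+4h)$ contains $S(\theta,x,3h)$, and
$|A|\lesssim T^3v(h)$ by Lemma~\ref{geom}(a),(c).

Choose $\cC_i$ meeting $\cC(\theta,h)$ with $|\cC_i|\le2v(\theta,h)\lesssim V$.
Then $|\cC(\nu_i,4h)|\lesssim Tv(h)$. By Lemma~\ref{geom}(d), the convex body
$B=A\cap\cC(\nu_i,4h)$ has volume at least $v(h)$. Applying Lemma~\ref{geom}(e) to
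$B\subset\cC(\nu_i,4h)$ and to $B\subset A$, we get for every affine $g$
\begin{equation}\label{norms}
\|g\|_{(i)}\lesssim T\sup_A|g|,\qquad \sup_A|g|\lesssim T^3\|g\|_{(i)} .
\end{equation}

$3^0$. \emph{Choice of the window.} Let $\ell(t)=\theta^\top(t-x)/h$. Then
$\sup_A|\ell|\lesssim T^2$, so $\|\ell\|_{(i)}\lesssim T^3$. Take the least $j$
with $2^j\ge CT^3$, where $C$ is a sufficiently large constant. By \eqref{norms},
the net with indices $(i,j)$ contains an $\ell'$ with
$\sup_A|\ell-\ell'|\le1/2$.

The corresponding set $Q$ contains $S(\theta,x,h)$. If it had a point with
$|\ell|>3$, then by convexity it would have a point with $|\ell|=3$. That point
lies in $A$, so $|\ell'|\ge5/2$ there, a contradiction. Hence
$Q\subset S(\theta,x,3h)$. By \eqref{rank},
\[
\lambda_Q\lesssim\ln\big(1+N(h,|\cC_i|)\big)+\ln T .
\]
Lemma~\ref{geom}(a),(f) bounds the right side by a multiple of $\ln(2+h^{-d}V)$,
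which proves (ii). Since $V\gtrsim v(h)$, we also have $\ln T\lesssim V/v(h)$.
So \eqref{Lambda} gives $\lambda_Q\lesssim V\Lambda(h)\le|Q|\Lambda(h)$.

Keep only the sets obtained in this way from some pair $(\theta,x)$. They are
windows and satisfy (i). They are finite in number because $T$ is bounded for
fixed $h$. \qed

\subsection{Proof of Theorem \ref{th:oracle}}

Since $\sum_{h\in\cH}e^{-d|\ln(h/\eta)|}\le8/3<e$, the modified weights satisfy
the first condition in \eqref{kraft}. Windows in $\cQ_h$ have volume
$\gtrsim h^d$. Hence for $r\ge2$
\[
\sum_Q|Q|^{1/r-1/2}e^{-\lambda_Q}\lesssim
\sum_{h\in\cH}h^{d/r-d/2}e^{-d|\ln(h/\eta)|}\lesssim\eta^{d/r-d/2}.
\]
The case $r=\infty$ is the second condition in \eqref{kraft}. It remains to apply
Proposition~\ref{pr:rule}, for each $h\in\cH$, to the window given by
Proposition~\ref{pr:cover}(ii). \qed

\subsection{Proof of Theorem \ref{th:lower}}

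The bound $v(h)\lesssim h^{(d+1)/2}$ is Lemma~\ref{geom}(b) with $H=h_0$.

$1^0$. Let $h=\eps^{2/(2s+\gamma)}$. By continuity there is $H\le h_0$ with
$v(H)=h^\gamma$, and the assumption on $v$ gives $H\gtrsim h$. Apply
Lemma~\ref{test} with $z=\ln2$ to one cap of depth $H$ and volume $v(H)$. Then
$\omega\asymp h^{s+\gamma/r}=\eps^{a_\gamma}$, which proves (i).

$2^0$. Repeat the construction with $h=\be^{\,2/(2s+\gamma)}$ and
$z=(\kappa/2)\ln(1/\eps)$. Now $\omega\asymp\be^{\,a_\gamma}$, and the quantity in
square brackets in \eqref{constrained} is $O(\eps^{\kappa/2})$. This proves (ii).

$3^0$. Let the boundary be $C^2$. At a point of $\cD$ farthest from a fixed
interior point, all principal curvatures are positive. They are therefore bounded
away from zero on a patch of the boundary. Caps of small depth $h$ supported at
points of a smaller patch have diameter $O(\sqrt h)$, and hence volume
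$\asymp h^{(d+1)/2}$. One can choose $N\gtrsim h^{-(d-1)/2}$ disjoint caps among
them. With $h=\be^{\,2/(2s+\gamma)}$ we have $\ln(1+N)\gtrsim\ln(1/\eps)$, and
Lemma~\ref{test} gives (iii). \qed

\subsection{Proof of Theorem \ref{th:upper}}

In (ii) we put $\gamma=d$, so that $v(h)\gtrsim h^\gamma$ in both parts. The
remainder $\EE\|\zeta\|_r$ in Theorem~\ref{th:oracle} is $O(\eps)$ in (i). In (ii)
it is $O(\eps\eta^{d/r-d/2})=O(\eps^{a_d})$. So it suffices to bound
$\|\cE_\eta\|_r$.

$1^0$. \emph{A level set estimate.} For small $\mu>0$ let $h_\mu(x)$ be the least
$h\in\cH$ with $V(\theta^*,x,h)\ge\mu$. For $\tau>0$ put
\[
E(\mu,\tau)=\big\{x\in\cD:\Delta^*_f(h_\mu(x),x^\top\theta^*)>\tau\big\}.
\]
We claim that
\begin{equation}\label{level}
|E(\mu,\tau)|\lesssim(\mu^\beta/\tau)^q,\qquad q=r_\gamma/(2\beta+1).
\end{equation}

Let $E_h$ be the part of $E(\mu,\tau)$ on which $h_\mu(x)=h$. For $x\in E_h$ we
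have $V(\theta^*,x,h/2)<\mu$. Let $\rho$ be the distance from $x^\top\theta^*$ to
the nearer end of the projection of $\cD$ on $\theta^*$, and let $\sigma$ be the
volume of the section through $x$. Lemma~\ref{geom}(c) gives
$\rho^{\gamma-1}\lesssim\sigma\lesssim\mu/h$.

Thus the sections of $E_h$ have volume $O(\mu/h)$, and its projection has length
$O((\mu/h)^{1/(\gamma-1)})$. For $p<\infty$ this length is also
$O((h^\beta/\tau)^p)$ by Lemma~\ref{approx}. Consequently
\[
|E_h|\lesssim\min\big\{(\mu/h)^{\gamma/(\gamma-1)},\ \mu\,(h^s/\tau)^p\big\}.
\]
The first bound is a negative power of $h$ and the second a positive power. They
agree at $H=(\mu^{1/p}\tau^{\gamma-1})^{q/\gamma}$, where both equal
$(\mu^\beta/\tau)^q$. Summing over $\cH$ proves \eqref{level}. For $p=\infty$ the
set $E_h$ is empty unless $h\gtrsim\tau^{1/\beta}=H$, and the first bound suffices.

For $0<\tau\le1$ let $h[\tau]$ be the largest $h\in\cH$ with $h^s\le\tau$. Then
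$h[\tau]\asymp\tau^{1/s}$, and $\Delta^*_f(h[\tau],\cdot)\lesssim\tau$ by
Lemma~\ref{approx}. Hence, for $x\notin E(\mu,\tau)$,
\begin{equation}\label{choice}
h=\max\{h_\mu(x),h[\tau]\}\quad\text{satisfies}\quad
\Delta^*_f(h,x^\top\theta^*)\lesssim\tau,\quad V(\theta^*,x,h)\ge\mu .
\end{equation}

$2^0$. \emph{Proof of (i).} Put $\tau_0=\be^{\,2\beta/(2\beta+1)}$ and
$\tau_1=\be^{\,2s/(2s+\gamma)}\ge\tau_0$. The choice $h=h[\tau_1]$, together with
$V(\theta^*,x,h)\gtrsim h^\gamma$, gives $\cE_{h_0}\lesssim\tau_1$ on $\cD$. This
settles the case $r=\infty$.

For $\tau\in[\tau_0,\tau_1]$ take $\mu=\be^{\,2}/\tau^2$, which is uniformly small.
The bandwidth in \eqref{choice} has $\ln(1/h)\lesssim\ln(1/\eps)$. Hence
$\cE_{h_0}\lesssim\tau$ outside $E(\mu,\tau)$. By \eqref{level} this set has
volume $O((\tau_0/\tau)^{r_\gamma})$. Therefore
\[
\|\cE_{h_0}\|_r^r\lesssim\tau_0^r+
\int_{\tau_0}^{\tau_1}\tau^{r-1}(\tau_0/\tau)^{r_\gamma}\,\dd\tau .
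\]
The three cases follow, since
$\tau_0^{r_\gamma}\tau_1^{r-r_\gamma}=\tau_1^{r+\gamma/s}=\be^{\,ra_\gamma}$.

$3^0$. \emph{Proof of (ii).} Now put $\tau_0=\eps^{2\beta/(2\beta+1)}$ and
$\tau_1=\eta^s$. The function $y\mapsto y^{-1}\ln(2+h^{-d}y)$ is decreasing, and
$V(\theta^*,x,h)\gtrsim h^d$. So $h=h[\tau_1]\asymp\eta$ gives
$\cE_\eta\lesssim\eta^s+\eps\eta^{-d/2}\lesssim\tau_1$, which settles $r=\infty$.

For $\tau\in[\tau_0,\tau_1]$ let
\[
l=\ln(e\tau_1/\tau),\qquad \mu=\eps^2l/\tau^2=\eta^d(\tau_1/\tau)^2\,l .
\]
Again $\mu$ is uniformly small. We have
$h_\mu(x)^d\lesssim V(\theta^*,x,h_\mu(x)/2)<\mu$ and
$h[\tau]\le\eta\le\mu^{1/d}$. Hence the bandwidth in \eqref{choice} satisfies
\[
\eta(\tau/\tau_1)^{1/s}\lesssim h\lesssim\mu^{1/d},\qquad\text{so}\qquad
\ln(2+h^{-d}\mu)+|\ln(h/\eta)|\lesssim l .
\]
By the same monotonicity, $\cE_\eta\lesssim\tau+\eps\sqrt{l/\mu}=2\tau$ outside
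$E(\mu,\tau)$. For $r_d<r<\infty$, \eqref{level} then yields
\[
\|\cE_\eta\|_r^r\lesssim\tau_0^r+\int_{\tau_0}^{\tau_1}\tau^{r-1}
(\tau_0/\tau)^{r_d}\,[\ln(e\tau_1/\tau)]^{\beta q}\,\dd\tau
\lesssim\tau_0^{r_d}\tau_1^{r-r_d}=\eps^{ra_d}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{th:sup}}

$1^0$. Fix $h\le h_0$ and use the rule \eqref{rule} with the single family
$\cQ_h$. Propositions~\ref{pr:rule} and~\ref{pr:cover}, Lemma~\ref{approx},
\eqref{Lambda} and Lemma~\ref{hull} give
\[
\phi_\infty(\FF)\lesssim h^s+\eps\sqrt{\Lambda(h)}+\eps/\sqrt{v(h)}
\lesssim h^s+\eps\sqrt{n(h)} .
\]
This is the upper bound in (i).

$2^0$. Since $\psi_\eps(s)\to0$, we can choose $h\le h_0/3$ with
$(3h)^s=\psi_\eps(s)/2$. Then $\eps\sqrt{n(3h)}\ge\psi_\eps(s)/2$. By
Lemma~\ref{hull} there is $V$ such that
$\eps\sqrt{\ln(1+N(h,V))/V}\gtrsim\psi_\eps(s)$. Lemma~\ref{test} with $r=\infty$
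gives the lower bound in (i).

$3^0$. Define $\bar h=\bar h_\eps$ by $\bar h^{2s}v(\bar h)=\be^{\,2}$. Since $v$
is continuous and nondecreasing, and $h^d\lesssim v(h)\lesssim1$,
\begin{equation}\label{hbar}
\bar\psi_\eps(s)\asymp\bar h^s,\qquad \ln(1/\bar h)\asymp\ln(1/\eps).
\end{equation}
Theorem~\ref{th:oracle} with $h\in\cH\cap[\bar h,2\bar h)$ gives the upper bound
in (ii). For the converse, apply \eqref{constrained} with
$z=(\kappa/2)\ln(1/\eps)$ to one cap of depth $\bar h$ and volume $v(\bar h)$.
Then $\omega\asymp\bar h^s$, and the square bracket is $O(\eps^{\kappa/2})$. \qed

\subsection{Proof of Theorem \ref{th:crit}}

The bound $n(h)\lesssim\ln(1/h)/v(h)$ holds for every convex body, by
Lemma~\ref{hull} and Lemma~\ref{geom}(a),(f). So (a) is equivalent to the opposite
inequality.

Assume (a). Since $n$ is nonincreasing, \eqref{hbar} gives
\[
\psi_\eps(s)\ge\min\big\{\bar h^s,\ \eps\sqrt{n(\bar h)}\big\}
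\gtrsim\bar\psi_\eps(s).
\]
Now (b) follows from Theorem~\ref{th:sup}. Clearly (b) implies (c).

Assume (c), with an estimator $\tF$ and two classes with parameters $s<s'$. Let
$\bar h$ correspond to $s$, and choose $\delta>0$ with $s'(1-\delta)>s$. The zero
function belongs to the second class. Theorem~\ref{th:sup}(ii), the choice
$h=\bar h^{1-\delta}$ and Lemma~\ref{geom}(b) give
\[
\cR_\infty(\tF,0)=O\big(\bar\psi_\eps(s')\big)
=O\big(\bar h^{s'(1-\delta)}+\bar h^{s+\delta(d+1)/4}\big).
\]
By \eqref{hbar} this is at most $\eps^\kappa\bar\psi_\eps(s)$ for some $\kappa>0$.
Hence the risk of $\tF$ on the first class is at least of order $\bar h^s$.

As $\tF$ is rate optimal on that class, Theorem~\ref{th:sup}(i) shows that
$\psi_\eps(s)\ge2(c\bar h)^s$ for a constant $c\in(0,1)$. Therefore
$\eps\sqrt{n(c\bar h)}\ge(c\bar h)^s$, that is,
\[
n(c\bar h)\ge c^{2s}\,\frac{\ln(1/\eps)}{v(\bar h)}
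\ge c^{2s+d}\,\frac{\ln(1/\eps)}{v(c\bar h)} .
\]
As $\eps$ decreases to zero, $c\bar h$ takes all sufficiently small values. In
view of \eqref{hbar}, (a) follows. \qed

\subsection{The planar example}\label{sec:example}

For $\alpha=1$ and for $\alpha\ge2$ the claim follows from Corollary~\ref{cor}
and Theorem~\ref{th:crit}. Let $1<\alpha<2$. At arc distance $y$ from the nearest
of the four boundary points on the axes, the curvature is of order
$y^{\alpha-2}$. Over an arc of small length $u$ starting there, in either
direction, the boundary therefore departs from its tangent by an amount of order
$u^2(y+u)^{\alpha-2}$.

It follows that the cap of depth $h$ at this point extends on both sides over an
arc of length
\[
u\asymp\max\{h^{1/\alpha},\ h^{1/2}y^{1-\alpha/2}\},
\]
and has area of order $hu$. Hence $v(h)\asymp h^{1+1/\alpha}$. A cap of area at
most $Tv(h)$, $T\ge1$, must have $y\lesssim T^{2/(2-\alpha)}h^{1/\alpha}$. The
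support points of disjoint caps are $\gtrsim h^{1/\alpha}$ apart. Thus
$N(h,Tv(h))\lesssim T^{2/(2-\alpha)}$, and $\Lambda(h)\asymp1/v(h)$. By
Lemma~\ref{hull}, $n(h)\asymp1/v(h)$, so (a) fails. \qed

\section*{Appendix}

\head{Proof of Lemma \ref{geom}.}
(a) Contract $\cC(\theta,kh)$ by the factor $1/k$, or $\cD$ by the factor
$h/\diam\cD$, towards a point of $\cD$ where $\rho_\theta=0$. In both cases the
image lies in $\cC(\theta,h)$.

(b) Since $v\asymp1$ on $[h_0,\diam\cD]$, we may assume $H\le h_0$. Let
$A=\cC(\theta,H)$ have volume $v(H)$. By John's theorem, $A$ lies in an ellipsoid
$E=\{t:\|t-o\|_E\le1\}$ with $|E|\le d^d|A|$, where $\|\cdot\|_E$ is a Euclidean
norm. Let $z$ maximize
\[
g(t)=\|t-o\|_E^2-2\rho_\theta(t)/H
\]
over $A$. Then $0\le g(z)\le1$. The function
$\ell(t)=g(z)-g(t)+\|t-z\|_E^2$ is affine and vanishes at $z$. It satisfies
\[
\|t-z\|_E^2\le\ell(t)\le7\ \text{ on }A,\qquad
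\ell\ge1\ \text{ on the base }\{t\in\cD:\rho_\theta(t)=H\}.
\]
For $0<\delta<1$ the convex set $B=\{t\in\cD:\ell(t)\le\delta\}$ contains $z$ and
misses the base, so $B\subset A$. Thus $B$ lies in the ball
$\|t-z\|_E\le\sqrt\delta$ and in the strip $0\le\ell\le\delta$. Since $\ell$
varies by at least $1$ on $E$, the strip has width at most $2\delta$ in the norm
$\|\cdot\|_E$. Hence $|B|\lesssim\delta^{(d+1)/2}v(H)$.

On the other hand, $B$ is a cap of depth $\delta/|\nabla\ell|$. By (a), $A$
contains a ball of radius $\gtrsim H$, so $|\nabla\ell|\lesssim1/H$. Therefore
$v(c\delta H)\lesssim\delta^{(d+1)/2}v(H)$ for a constant $c>0$. For $h\ge cH$ the
claim follows from monotonicity.

(c) Let $\sigma(u)$ be the volume of the section at depth $u$. Contraction towards
a point of depth $w(\theta)$ shows that $\sigma(u')\ge4^{1-d}\sigma(u)$ for
$0\le u\le u'\le3w(\theta)/4$. Since $V\ge\int_\rho^{\rho+h}\sigma(u)\,\dd u$ and
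$\rho+h\le3w(\theta)/4$, the first three bounds follow. The last one follows from
these and $v(\theta,\rho+h)\le v(\theta,\rho)+V$.

(d) The intersection contains $\{t\in\cD:\rho_\theta(t)+\rho_\nu(t)\le4h\}$. The
affine function $\rho_\theta+\rho_\nu$ has minimum at most $2h$ on $\cD$, and its
gradient has length at most $2$. So this set contains the cap of depth $h$ in the
direction of $\theta+\nu$, or equals $\cD$ if $\theta+\nu=0$.

(e) Take a section of $A$ by a level set of $\ell$, of volume $\sigma$, and let
$w$ be the width of $A$ in the direction $\nabla\ell$. The two cones over the
section with apexes at a minimum and a maximum point of $\ell$ have total volume
$\sigma w/d\le|A|$. This is the density bound. It implies
$|B|/|A|\le2d\sup_B|\ell|/|\ell(A)|$. Finally,
$\sup_A|\ell|\le\sup_B|\ell|+|\ell(A)|$.

(f) By (a) and convexity, a cap of depth $h$ and volume at most $V$ has diameter
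$O(Vh^{1-d})$. Let $\cC(\theta,h)$ and $\cC(\nu,h)$ be two disjoint such caps,
and take $y,z\in\cD$ with $\rho_\theta(y)=\rho_\nu(z)=0$. The segment $[y,z]$
contains a point $t$ with $\rho_\theta(t)=h$, and $\nu^\top(t-y)\ge0$. Hence
\[
h\le(\nu-\theta)^\top(t-y)\lesssim|\nu-\theta|\,Vh^{1-d}.
\]
So the directions of disjoint caps are $\gtrsim h^d/V$ apart, and a packing bound
finishes the proof. \qed

\head{Proof of Lemma \ref{approx}.}
The argument is standard and is included for completeness. Write
$\chi_\delta=\delta^{-1}\chi(\cdot/\delta)$. If $\chi$ is bounded, compactly
supported and orthogonal to the polynomials of degree at most $m$, then Taylor's
formula and Minkowski's inequality give $\|\chi_\delta*f\|_p=O(\delta^\beta)$.

Fix a smooth $k$ supported in $[-1,1]$, with $\int k=1$ and vanishing moments of
orders $1,\dots,m$. Put $f_\delta=k_\delta*k_\delta*f$. Then $f_\delta\to f$
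pointwise as $\delta\to0$, and
\[
f_{\delta/2}-f_\delta=(k_{\delta/2}+k_\delta)*\big[(k_{\delta/2}-k_\delta)*f\big],
\qquad
\delta^{m+1}f_\delta^{(m+1)}=k_\delta*\big[(k^{(m+1)})_\delta*f\big].
\]
Each right side has the form $\xi*g$, where $|\xi|\lesssim1/\delta$, $\xi$ is
supported in $[-\delta,\delta]$, and $\|g\|_p\lesssim\delta^\beta$. For
$\delta\le h$, H\"older's inequality gives
\[
\sup_{|u-z|<2h}|\xi*g(u)|\lesssim\delta^{-1/p}\|g\|_{L_p[z-3h,z+3h]} .
\]
The $L_p(\dd z)$ norm of the right side is $O((h/\delta)^{1/p}\delta^\beta)$.
Approximating $f$ by the Taylor polynomial of $f_h$ at $z$, and using
$\beta>1/p$, we obtain
\[
\|\Delta_f(h,\cdot)\|_p\lesssim h^\beta+\sum_{j\ge0}2^{j/p}(2^{-j}h)^\beta
\lesssim h^\beta,\qquad h>0 .
\]
The weak type $(p,p)$ inequality for the Hardy--Littlewood maximal function,
valid for $1\le p<\infty$, gives the second assertion. For the first, note that
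$\Delta_f(h,z)\le\Delta_f(2h,z')$ when $|z-z'|\le h$. Hence
$\Delta_f(h,z)\le(2h)^{-1/p}\|\Delta_f(2h,\cdot)\|_p\lesssim h^s$. \qed

\head{Proof of Lemma \ref{test}.}
We use the change of measure argument of \cite{Lep90,BrL}, applied to a mixture.
Let $g:\RR\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside
$(-1,1)$. Denote the caps by $\cC(\theta_i,h)$ and put
\[
F_i(t)=A\,g\big(\rho_{\theta_i}(t)/h\big),\qquad
A=\min\big\{c_0h^s,\ \eps\sqrt{z/V}\big\}.
\]
The $j$th derivative of the link of $F_i$ has $L_p$ norm at most
$c_0h^{\beta-j}\|g^{(j)}\|_p$. Its $m_\beta$th derivative therefore has increments
of $L_p$ norm at most
\[
Cc_0h^{\beta-m_\beta}\min\{1,|u|/h\}\le Cc_0|u|^{\beta-m_\beta}.
\]
So $F_i\in\FF$ if $c_0$ is small enough.

On $\cD$ the $F_i$ have disjoint supports, and $\|F_i\|_2^2\le\eps^2z$. Also
$\|F_i\|_r\ge\omega$ by Lemma~\ref{geom}(a). The likelihood ratio
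$Z=N^{-1}\sum_i\dd\PP_{F_i}/\dd\PP_0$ satisfies
\[
\EE_0Z^2=N^{-2}\sum_{i,j}\exp\Big(\eps^{-2}\int_{\cD}F_iF_j\Big)
\le1+\frac{e^z-1}{N}.
\]
Let $G=\{\|\tF\|_r\ge\omega/2\}$. Then $\PP_0(G)\le2\cR_r(\tF,0)/\omega$, and
\[
N^{-1}\sum_i\PP_{F_i}(G)\le\big[\EE_0Z^2\;\PP_0(G)\big]^{1/2}.
\]
Outside $G$ we have $\|\tF-F_i\|_r\ge\omega/2$, which gives \eqref{constrained}.

Now let $z=\ln(1+N)$. Either $\cR_r(\tF,0)\ge\omega/16$, or the right side of
\eqref{constrained} is at least $\omega/4$. Since $0\in\FF$, the last assertion
follows. \qed

\head{Proof of Lemma \ref{hull}.}
The Hausdorff distance between convex sets is the uniform distance between their
support functions. So the convex hull is within $h$ of $\cD$ exactly when every
cap of depth $h$ contains a sample point.

Apply Proposition~\ref{pr:cover}(ii) at a point $x$ with $\rho_\theta(x)=0$. It
shows that each cap $\cC(\theta,3h)$ contains a window from $\cQ_h$. If
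$n\ge C\Lambda(h)$ with $C$ large, then by Proposition~\ref{pr:cover}(i) the
probability that some window is empty is at most
\[
\sum_Qe^{-n|Q|/|\cD|}\le\sum_Qe^{-2\lambda_Q}\le e^{-1}.
\]
Since $\Lambda(h)\gtrsim1$, this proves $n(3h)\lesssim\Lambda(h)$.

For the other bound, take $N\ge1$ disjoint caps of depth $h$ and volume at most
$V$. Draw a Poisson number of points with mean $n=n(h)$. This number is at least
$n$ with probability at least $1/2$, so all $N$ caps are hit with probability at
least $1/4$. The counts in the caps are independent. Hence $y=e^{-nV/|\cD|}$
satisfies $(1-y)^N\ge1/4$, so that $y\le3/4$ and $Ny\le\ln4$. Together these give
$nV\gtrsim\ln(1+N)$, and therefore $\Lambda(h)\lesssim n(h)$. \qed

\end{document}
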